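# Stopping Bayesian Optimization When the Prior Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian optimization can be stopped once some point is within $\epsilon$ of the optimum with high posterior probability. Wilson (2024) proved that this rule terminates and is correct under the Gaussian process model it is given. We remove the need to know that model. One rule, applied to any dense sequence of queries, terminates and is $(\epsilon,\delta)$-correct under every Matérn, squared exponential and rational quadratic prior at once, with no bounds on the mean, variance, lengthscales or smoothness. We then determine exactly which families of stationary priors admit a correct procedure that terminates on all non-constant Hölder objectives. Finally, with suitable queries, the rule stops with high probability within $\epsilon^{-2-o(1)}$ evaluations under every Matérn prior, in any fixed dimension.

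## 1 Introduction

Bayesian optimization (BO) is used when evaluations are costly, so it matters when the search ends. Wilson [1] proposed the *probabilistic regret bound* (PRB), which ends the search when the posterior says that some point is probably $\epsilon$-optimal. His main theorem assumes a Gaussian process (GP) prior with a Lipschitz kernel on the unit cube, and dense queries. It shows that BO then terminates and is correct under that prior. The later criteria of Wang et al. [2] also take the prior as known.

In practice the prior is fitted, and success rates in [1] then sometimes fall below the nominal level. The difficulty goes beyond estimation error. A Matérn prior with a small variance and a far smaller lengthscale produces functions that are nearly zero wherever one looks, yet have tall, narrow peaks. A guarantee that covers all hyperparameters must exclude such priors using the data. Existing analyses of unknown hyperparameters typically assume a finite list of priors [3], a hyperprior [4], or a known smoothness and compact parameter range [5]. Others bound regret without certifying a solution [6].

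Our contributions are: i) a version of PRB that terminates under any dense sequence of queries and is correct throughout an unbounded, infinite-dimensional family of priors; ii) a necessary and sufficient condition for a family of stationary priors to admit a correct, terminating procedure; and iii) a bound on the stopping time that requires no knowledge of the kernel's hyperparameters. To our knowledge, these are the first such results for an unknown smoothness and unbounded hyperparameters.

Section 2 fixes notation, Section 3 defines the rule, and Section 4 states the results. Full proofs are in Appendix A.

## 2 Background

Let $\mathcal X=[0,1]^D$. A *kernel* is the covariance of a GP on $\mathcal X$ with continuous paths. Under a *model* $\theta=(m,k,\gamma)$, the objective is $f\sim\mathcal{GP}(m,k)$ with constant mean $m$, and $y_t$ is $f(x_t)$ plus independent $\mathcal N(0,\gamma^2)$ noise. We write $\mathbb P_\theta$ for this law, $\mathbb P_{f,\gamma}$ for the law with $f$ held fixed, and $f^*=\max f$.

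The history $\mathcal F_t$ consists of an independent random seed and $y_1,\dots,y_t$. Each query $x_t$ is $\mathcal F_{t-1}$-measurable, so the acquisition function may use any fitted model. We regard queries as continuing forever. A *procedure* consists of a query policy, a stopping time $\tau$ and an $\mathcal F_\tau$-measurable solution $s$. It is *valid* for a family $\Theta=\mathbb R\times\mathcal K\times\Gamma$, where $\emptyset\ne\Gamma\subseteq(0,\infty)$, if
$$\sup_{\theta\in\Theta}\ \mathbb P_\theta\big(\tau<\infty,\ f^*-f(s)>\epsilon\big)\le\delta .$$
Families are assumed to have Borel parametrizations and $\sigma$-fields are universally completed, so quantifying over $\Theta$ preserves measurability.

Let $X_t=(x_1,\dots,x_t)$ and $\Lambda=k(X_t,X_t)+\gamma^2I$. The usual formulas define a posterior $\Pi_t^\theta=\mathcal{GP}(\mu^\theta_t,k^\theta_t)$ for any data. Set
$$\Psi_t^\theta(x)=\Pi^\theta_t\{g: g^*-g(x)\le\epsilon\},\qquad v_t^\theta=k^\theta_{t-1}(x_t,x_t)+\gamma^2 .$$
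Let $d_k(x,x')$ be the prior standard deviation of $f(x)-f(x')$. Conditioning reduces variance and Cauchy–Schwarz bounds the posterior mean, so
$$\int\big(g(x)-g(x')\big)^2\,\Pi^\theta_t(dg)\le d_k(x,x')^2(1+\chi_t),\qquad \chi_t=(y_{1:t}-m\mathbf 1)^\top\Lambda^{-1}(y_{1:t}-m\mathbf 1).\tag{1}$$

A kernel is *Hölder* if $d_k(x,x')\le C\|x-x'\|^a$ for some $C,a>0$. A set of kernels is *tight* if
$$\omega_k(h)=\mathbb E\sup_{\|x-x'\|_\infty\le h}|f(x)-f(x')|$$
tends to zero as $h\to0$, uniformly over the set. Every finite set of kernels is tight.

A kernel is *radial* if
$$k(x,x')=\sigma^2\,\mathbb E\exp\big(-T\|A(x-x')\|^2\big)$$
for some $\sigma>0$, invertible matrix $A$ and random variable $T>0$. Let $\mathcal K_{\rm lc}$ consist of the radial kernels for which $\log T$ is constant or has a log-concave density. If $G\sim\mathrm{Gamma}(\nu,1)$, then $T=1/(4G)$ gives the Matérn-$\nu$ kernel and $T=G$ gives the rational quadratic. A constant $T$ gives the squared exponential. So $\mathcal K_{\rm lc}$ contains all three, with arbitrary hyperparameters and anisotropy.

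## 3 Method

Split the tolerance $\delta\in(0,1)$ into positive parts $\delta_{\rm mod}+\delta_{\rm test}$. We maintain decreasing sets $\Theta_t\subseteq\Theta$ of surviving models and stop at
$$\tau=\inf\big\{t\ge1:\ \text{some } s\in X_t \text{ has } \Psi_t^\theta(s)\ge1-\delta_{\rm mod}\ \text{ for all }\theta\in\Theta_t\big\}.\tag{2}$$
We return the earliest such $s$.

Discarding candidates by sequential tests and certifying against the worst survivor is the approach of Tavory and Cohen [7], who apply it to a predeclared set of confidence envelopes. Related ideas appear in [3, 8]. That approach makes validity easy. Our task is to choose tests that make (2) terminate, although $\Theta$ contains arbitrarily rough priors.

Throughout, $\beta=\delta_{\rm mod}\delta_{\rm test}/7$ and $w_n=1/(n(n+1))$.

### 3.1 How to describe typical draws

A dyadic cube of *level* $j$ is closed and has side $2^{-j}$. List these cubes and their vertices (as singletons) level by level, as $Q_1,Q_2,\dots$. The list may be enlarged by sets that depend on the seed. Let $h_\theta$ be the largest $h\in\{1,\frac12,\frac14,\dots\}$ with $\omega_k(h)\le\beta\epsilon/4$.

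Define $G_t^\theta$ as the set of continuous functions $g$ with the following properties.

**G1.** $|g(x)-g(x')|\le\epsilon/4$ whenever $\|x-x'\|_\infty\le h_\theta$.

**G2.** Whenever $Q_i$ has received at least $n$ queries by time $t$, the mean of $y_u-g(x_u)$ over the first $n$ of them has absolute value at most $\gamma b_{i,n}$. Here $b_{i,n}^2=\frac2n\log\frac{2}{\beta w_iw_n}$.

**G3.** $g\in H^\theta$.

The set $H^\theta$ is optional. It may depend on the seed and must satisfy $\mathbb P_\theta(f\in H^\theta)\ge1-\beta$. Theorems 1 and 2 hold for any such choice, including no constraint.

### 3.2 How to discard models

A model belongs to $\Theta_t$ if it has passed the following checks at every time up to $t$.

**C1 (scale).** $\beta^2v_1^\theta\le y_1^2$ and $\beta(y_1-m)^2\le v_1^\theta$.

**C2 (noise).** Suppose $x_1$ has been evaluated $n\ge2$ times, and let $S_n$ be the sum of squared deviations of these outcomes from their mean. Then $S_n/\gamma^2$ lies between the $\beta w_n/2$ and $1-\beta w_n/2$ quantiles of $\chi^2_{n-1}$.

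**C3 (dispersion).** For a finite set $I$ of pairs of times, let $W_I=\mathrm{span}\{x_u-x_{u'}:(u,u')\in I\}$. Call a time $u$ *$I$-new* if it exceeds all times in $I$ and $x_u-x_{u'}\notin W_I$ for all $u'<u$. Enumerate the triples $(I,q,\lambda)$, where $q$ is a polynomial with rational coefficients and $\lambda>0$ is rational. For the $i$-th triple we require
$$\prod_{u\le t,\ u\ I\text{-new}}(1+2\lambda v_u^\theta)^{1/2}\,e^{-\lambda(y_u-q(x_u))^2}\le\frac1{\beta w_i}.$$

**C4 (typicality).** $\Pi_t^\theta(G_t^\theta)\ge1-\delta_{\rm mod}$.

C1 uses the classical fact that one Gaussian observation yields a bounded confidence set [9]. C3 rejects models that predict more variability than the data show. Its subspaces handle priors that become rough in some directions while staying smooth in others.

## 4 Analysis

The results depend on the following property of the family.

**Definition.** $\mathcal K$ is *stable* if every sequence in $\mathcal K$ that converges uniformly on $\mathcal X^2$ to a non-constant limit has a tight subsequence. It is *Hölder-stable* if this holds whenever the limit is also a Hölder kernel.

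Lemma 2 shows that $\mathcal K_{\rm lc}$ is stable. Writing $\gamma_0>0$ for the true noise level, we use three assumptions.

**A1.** $\mathcal K$ is the union of a tight family and a stable family of radial kernels.

**A2.** The queries are almost surely dense in $\mathcal X$.

**A3.** Either $\Gamma=\{\gamma_0\}$, or $x_1$ is almost surely evaluated infinitely often.

A2 is the density assumption of [1], and the first case of A3 is a known noise level. The second case permits $\Gamma=(0,\infty)$.

**Theorem 1.** *Under A1–A3, $\mathbb P_{f,\gamma_0}(\tau<\infty)=1$ for every non-constant continuous $f$.*

*Sketch.* If the rule never stops, some sequence of surviving kernels has no tight subsequence. By C1 it has a limit point. C3 excludes a limit with a jump on the diagonal, C4 excludes a constant limit, and stability excludes all others. Details are in Appendix A.

**Theorem 2.** *Rule (2) is valid for every family $\Theta$ and every query policy. If $\theta\in\Theta$ has a non-constant kernel and A1–A3 hold under $\mathbb P_\theta$, then*
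$$\mathbb P_\theta(\tau<\infty)=1\qquad\text{and}\qquad \mathbb P_\theta\big(f^*-f(s)\le\epsilon\big)\ge1-\delta.$$

*Proof.* We bound the chance that the true model $\theta$ is ever discarded. By optional skipping, the noise variables along any predictably chosen subsequence of times are i.i.d. (pad with fresh variables if the subsequence is finite).

C1 fails with probability at most $2\beta$, by the bound on the Gaussian density and Chebyshev's inequality. C2 ever fails with probability at most $\beta$.

If $Y$ is Gaussian with variance $v$, then $\mathbb Ee^{-\lambda(Y-a)^2}\le(1+2\lambda v)^{-1/2}$ for all $a$. Each product in C3 is therefore a nonnegative supermartingale starting at one. By Ville's inequality, C3 ever fails with probability at most $\beta$.

Let $B$ be the event that $f\notin G_t^\theta$ for some $t$. Markov's inequality for G1 and a union bound for G2 give $\mathbb P_\theta(B)\le3\beta$. Since $1-\Pi^\theta_t(G^\theta_t)\le\mathbb P_\theta(B\mid\mathcal F_t)$, Ville's inequality shows that C4 ever fails with probability at most $3\beta/\delta_{\rm mod}$.

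These bounds sum to at most $\delta_{\rm test}$. Hence
$$\mathbb P_\theta(\tau<\infty,\ f^*-f(s)>\epsilon)\le\delta_{\rm test}+\sum_t\mathbb E_\theta\big[\mathbf 1(\tau=t,\ \theta\in\Theta_t)(1-\Psi_t^\theta(s))\big]\le\delta.$$
Draws from a non-constant kernel are almost surely non-constant, so termination follows from Theorem 1. ∎

For $\mathcal K=\{k\}$, Lemma 3 gives termination from A2 alone. The original PRB rule stops no later than $\tau$ if the true model survives, and $\delta_{\rm test}$ is arbitrary. This recovers the guarantee of [1] for exactly evaluated probabilities, with an evaluated solution and no Lipschitz assumption. Bect et al. [10] prove related consistency results for a known prior.

We next show that a stability condition is needed by every procedure, however it chooses its queries.

**Theorem 3.** *For a family $\mathcal K$ of stationary kernels, the following are equivalent.*

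1. *$\mathcal K$ is Hölder-stable.*
2. *For all $\epsilon>0$ and $\delta\in(0,1)$, some procedure is valid for $\Theta$ and stops $\mathbb P_{f,\gamma}$-almost surely for every non-constant Hölder $f$ and every $\gamma\in\Gamma$.*

*If 1 holds, rule (2) is such a procedure, with prescribed queries on an arbitrarily sparse infinite set of times and any acquisition function elsewhere. If 1 fails, there is an $\epsilon>0$ for which 2 fails at every $\delta<1$.*

The necessity argument has two concrete consequences. The first shows that Theorem 1 must exclude constant objectives.

**Corollary 1.** *Fix $\nu,\epsilon>0$, $\delta<1$ and $\gamma\in\Gamma$.*

1. *A procedure valid for all Matérn-$\nu$ kernels stops on $f\equiv0$ with probability at most $\delta$.*
2. *A procedure valid for all sums of two Matérn-$\nu$ kernels stops with probability at most $\delta$ under any single centered Matérn-$\nu$ prior.*

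Honest confidence bands face a similar obstacle, which is usually removed by assuming self-similarity with known constants [11, 12]. In $\mathcal K_{\rm lc}$, log-concavity lets us extrapolate from observed scales to finer ones without any such constants. This also yields a rate.

**Theorem 4.** *Let $\mathcal K=\mathcal K_{\rm lc}$ and $\Gamma=\{\gamma\}$. There are sets $H^\theta$ and a dense query policy, neither depending on $\epsilon$, with the following property. Under every Matérn model in $\Theta$, with probability at least $1-\delta$, the stopping time $\tau_\epsilon$ of rule (2) satisfies*
$$\limsup_{\epsilon\to0}\frac{\log\tau_\epsilon}{\log(1/\epsilon)}\le2 .$$

## 5 Conclusion

PRB can be made correct without knowing the prior, and Hölder-stability marks how far this extends for stationary kernels.

There are three limitations. First, the guarantees hold under each prior in the family, not for each fixed function. For an objective unlike any of these priors, the rule may stop because every model has been discarded. Second, we treat (2) as exactly computable and give no counterpart to the Monte Carlo implementation in [1], although the certificate used for Theorem 4 needs only sample means. Third, Theorem 4 is asymptotic, and we do not claim that its exponent is optimal.

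## A Technical proofs

Lemmas 1–4 lead to Theorem 1, Lemma 5 to Theorem 3, and Lemma 6 to Theorem 4. We use these classical facts.

- **Dudley and Kolmogorov.** Covariances that are Hölder with common constants have Hölder paths and form a tight set.
- **Borell–TIS.** If a continuous centered GP on a compact set has variance at most $\varsigma^2$, its supremum $M$ satisfies $\mathbb P(|M-\mathbb EM|>r)\le2e^{-r^2/2\varsigma^2}$.
- **Sudakov.** $N$ centered jointly Gaussian variables at mutual $L^2$ distance at least $r$ have expected maximum at least $cr\sqrt{\log N}$, for a universal $c>0$.
- **Prékopa.** Convolutions and distribution functions of log-concave densities are log-concave.
- **Cameron–Martin.** If $\phi$ lies in the reproducing kernel Hilbert space (RKHS) of $k$, the laws of $f$ and $f+\phi$ are equivalent. Hölder's inequality then gives, for $0<\zeta<1$,
$$\mathbb P(f+\phi\in E)\le e^{\|\phi\|_k^2/2\zeta}\,\mathbb P(f\in E)^{1-\zeta}.\tag{3}$$
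- **Matérn RKHS.** On $\mathbb R^D$, the Matérn-$\nu$ RKHS is the Sobolev space $H^{\nu+D/2}$ with an equivalent norm. Restriction to $\mathcal X$ does not increase RKHS norms.
- **Alexandrov.** A finite convex function on $\mathbb R^D$ has a second-order expansion almost everywhere.

### A.1 Termination

Rescale each radial kernel so that $\|A\|_{\rm op}=1$, and write
$$k(x,x')=\sigma^2-\psi(\|A(x-x')\|^2),\qquad \psi(r)=\sigma^2\,\mathbb E(1-e^{-rT}).$$

**Lemma 1.** *Let $(k_n)$ be radial with bounded variances. Along a subsequence, $\sigma_n\to\sigma$, $A_n\to A\neq0$, and $\psi_n\to\psi$ locally uniformly on $(0,\infty)$. Define $\psi(0)=\eta=\psi(0+)$, $W=\ker A$ and $\kappa(x,x')=\sigma^2-\psi(\|A(x-x')\|^2)$. Then $\kappa$ is continuous and*
$$k_n(x,x')\to\kappa(x,x')\ \text{ if } x-x'\notin W,\qquad k_n(x,x)\to\kappa(x,x)+\eta.\tag{4}$$
*If $\eta=0$, then $k_n\to\kappa$ uniformly.*

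*Proof.* The $\psi_n$ are concave, nondecreasing and uniformly bounded, so they are equi-Lipschitz on $[a,\infty)$ for each $a>0$. Arzelà–Ascoli gives the subsequence, and (4) follows. If $\eta=0$, monotonicity extends the uniform convergence of $\psi_n$ to a neighborhood of zero. ∎

**Lemma 2.** *$\mathcal K_{\rm lc}$ is stable and its members are Hölder.*

*Proof.* Let $Z$ be an independent standard exponential variable. Then $\psi_n(e^u)=\sigma_n^2\,\mathbb P(\log Z-\log T_n\le u)$, so $u\mapsto\log\psi_n(e^u)$ is concave by Prékopa's theorem.

Suppose $k_n$ converges uniformly to a non-constant limit, and apply Lemma 1. The limit is continuous, so $\eta=0$ by (4). It is non-constant, so $\psi\not\equiv0$. Choose $0<a<b$ with $\psi(a)<\psi(b)/2$.

For large $n$ we have $\psi_n(a)\le\psi_n(b)/2$. With $c=\log2/\log(b/a)$, concavity gives $\psi_n(r)\le\sigma_n^2(r/a)^c$ for $r\le a$. The same bound is trivial for $r\ge a$. Since $d_{k_n}(x,x')^2\le2\psi_n(\|x-x'\|^2)$, these kernels are Hölder with common constants, and hence tight. A constant sequence gives the second claim. ∎

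**Lemma 3.** *If the queries are dense and $\inf_{\theta\in\Theta_n}h_\theta>0$ for some $n$, then $\tau<\infty$.*

*Proof.* Fix a level whose cubes have side at most this infimum. Each such cube $Q_i$ is queried infinitely often, and C1 bounds $\gamma$ on $\Theta_n$. So at some time $t\ge n$, the visit counts $n_i$ satisfy $\gamma b_{i,n_i}\le\epsilon/4$ for all these cubes and all $\theta\in\Theta_t$.

Let $\bar y_i$ be the mean observation in $Q_i$. By G1 and G2, every $g\in G_t^\theta$ is within $\epsilon/2$ of $\bar y_i$ throughout $Q_i$. Any evaluated point $s$ in the cube with the largest $\bar y_i$ therefore has $g^*-g(s)\le\epsilon$. By C4, $s$ satisfies (2). ∎

Now fix a non-constant continuous $f$ and assume A2 and A3. Consider the visits to each $Q_i$, the visits to $x_1$, and the $I$-new times for each $I$. These are countably many predictable subsequences. We work on the almost sure event that the noise and its square obey the strong law along each one that is infinite. This event does not involve $\theta$, so the models below may depend on the entire run.

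**Lemma 4.** *If $\tau=\infty$, there are models $\theta_n=(m_n,k_n,\gamma_n)\in\Theta_n$ such that:*

- *(a) no subsequence of $(k_n)$ is tight;*
- *(b) $m_n$ and $k_n(x_1,x_1)$ are bounded, and $\gamma_n\to\gamma_0$;*
- *(c) no subsequence of $(k_n)$ converges uniformly to a constant.*

*Proof.* Each $\Theta_n$ is nonempty, since otherwise (2) would hold. By Lemma 3 we can choose $\theta_n\in\Theta_n$ with $h_{\theta_n}<2^{-n}$. Then $\omega_{k_n}(2^{-n})>\beta\epsilon/4$, which gives (a). Note that $\theta_n$ passes the checks at time $t$ for all $n\ge t$.

The bounds in (b) follow from C1. If $\Gamma\neq\{\gamma_0\}$, then $S_N/N\to\gamma_0^2$, while both quantiles in C2 are $(1+o(1))N$. Letting $n\to\infty$ and then $N\to\infty$ gives $\gamma_n\to\gamma_0$.

For (c), pick dyadic cubes with $c=\min_{Q_i}f-\max_{Q_j}f>0$. Fix a time $t$ at which $\bar y_i-\bar y_j>c/2$ and $\gamma_0(b_{i,n_i}+b_{j,n_j})<c/4$. For large $n$, G2 forces every $g\in G_t^{\theta_n}$ to vary by more than $c/4$ on $X_t$.

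Suppose $d_{k_n}\to0$ along a subsequence. By (b), $\chi_t$ is bounded in $n$. So (1) gives $\Pi_t^{\theta_n}(G_t^{\theta_n})\to0$, contradicting C4. ∎

*Proof of Theorem 1.* Suppose $\tau=\infty$ and take $(\theta_n)$ from Lemma 4. By (a), all but finitely many $k_n$ lie in the stable radial family. Pass to the subsequence of Lemma 1. If $\eta=0$, the convergence is uniform and the limit is non-constant by (c), so stability contradicts (a). Hence $\eta>0$.

*Step 1: predictive variances are too large.* Let $u$ be a time with $x_u-x_{u'}\notin W$ for all $u'<u$. We claim that
$$\liminf_n v_u^{\theta_n}\ge\gamma_0^2+\eta.\tag{5}$$

Let $F\sim\mathcal{GP}(0,k_n)$. For a linear combination $L$ of values of $F$, put $|L|_n^2=c^\top\Lambda^{-1}c$, where $c=\mathrm{Cov}(F(X_{u-1}),L)$ and $\Lambda$ is formed from $X_{u-1}$ under $\theta_n$. Then $|\cdot|_n$ is a seminorm, $|L|_n^2\le\mathrm{Var}\,L$, and
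$$v_u^{\theta_n}=\gamma_n^2+\sigma_n^2-|F(x_u)|_n^2.$$

Since $W$ is a proper subspace, we can choose $z_1,\dots,z_J\in\mathcal X$ arbitrarily close to $x_u$, in distinct cosets of $W$ that contain no earlier query. Let $L=J^{-1}\sum_aF(z_a)$. By (4),
$$\lim_n\mathrm{Var}\,L=\frac1{J^2}\sum_{a,b}\kappa(z_a,z_b)+\frac\eta J,$$
$$\limsup_n|F(x_u)-L|_n\le\gamma_0^{-1}\max_a\|\kappa(X_{u-1},x_u)-\kappa(X_{u-1},z_a)\|.$$
Letting $z_a\to x_u$ and then $J\to\infty$ gives $\limsup_n|F(x_u)|_n^2\le\kappa(x_u,x_u)=\sigma^2-\eta$. This proves (5).

*Step 2: C3 detects the excess.* The differences of queries that lie in $W$ span a finite-dimensional space, which equals $W_I$ for some finite $I$. A difference of queries lies in $W$ exactly when it lies in $W_I$, so (5) holds at every $I$-new time. There are infinitely many such times, because finitely many cosets of $W$ cannot contain a dense set.

Apply C3 with the triple $(I,q,\lambda)$ at the $N$-th $I$-new time. Take logarithms and let $n\to\infty$. Then divide by $\lambda N$ and let $N\to\infty$. The strong law and Minkowski's inequality give
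$$\frac1{2\lambda}\log\big(1+2\lambda(\gamma_0^2+\eta)\big)\le\big(\gamma_0+\|f-q\|_\infty\big)^2 .$$
Letting $\lambda\to0$ and $q\to f$ uniformly yields $\eta\le0$, a contradiction. ∎

### A.2 Characterization

**Lemma 5.** *Let stationary kernels $k_n$ converge uniformly to a Hölder kernel $k$, possibly constant. Suppose $\omega_{k_n}(h_n)\ge c>0$ for some $h_n\to0$. Then, for every procedure and every $\epsilon<c/2$,*
$$\liminf_n\ \mathbb P_{(0,k_n,\gamma)}\big(\tau<\infty,\ f^*-f(s)>\epsilon\big)\ \ge\ \mathbb P_{(0,k,\gamma)}(\tau<\infty).$$

*Proof.* Fix $N$. Given the seed, the density of $y_{1:N}$ under $k_n$ converges pointwise to that under $k$. By Scheffé's lemma, the probabilities of $\{\tau\le N\}$ converge.

Work under $k_n$, and consider the dyadic cubes $Q$ of side $\rho$, with lower corners $z_Q$. Put
$$\varsigma_n=\sup_{\|x-x'\|_\infty\le\rho}d_{k_n}(x,x'),\qquad M_Q^\pm=\sup_{x\in Q}\pm\big(f(x)-f(z_Q)\big).$$
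By stationarity and symmetry, all the $M_Q^\pm$ have the same mean $e_n$. By Borell–TIS and a union bound, $\mathbb E\max_{Q,\pm}|M_Q^\pm-e_n|\le C\varsigma_n\sqrt{\log(2/\rho)}$, where $C$ denotes constants depending only on $D$. The same bound holds for the expected maximum of $|f(z_Q)-f(z_{Q'})|$ over touching cubes.

Once $h_n<\rho$, points within distance $h_n$ lie in touching cubes. Therefore $c\le2e_n+C\varsigma_n\sqrt{\log(2/\rho)}$. It follows that $R=(c/2-\min_QM_Q^+)_+$ satisfies $\mathbb ER\le C\varsigma_n\sqrt{\log(2/\rho)}$.

Redefine $s=0$ on $\{\tau>N\}$, so that $s$ is $\mathcal F_N$-measurable. Let $z$ be the lower corner of the first cube containing $s$. Then
$$f^*-f(s)\ge c/2-R-|f(s)-f(z)|.$$
The quantity $\chi_N$ is a sum of $N$ squared standardized prediction errors, so $\mathbb E\chi_N=N$. By (1), $\mathbb E(f(s)-f(z))^2\le\varsigma_n^2(1+N)$. Markov's inequality now gives
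$$\mathbb P\big(\tau\le N,\ f^*-f(s)\le\epsilon\big)\le\frac{C\varsigma_n\big(\sqrt{\log(2/\rho)}+\sqrt{1+N}\big)}{c/2-\epsilon}.$$
Since $k$ is Hölder, $\limsup_n\varsigma_n=O(\rho^a)$ for some $a>0$. Let $n\to\infty$, then $\rho\to0$, then $N\to\infty$. ∎

*Proof of Corollary 1.* Let $k_n$ be the isotropic Matérn-$\nu$ kernel with variance $a^2/\log n$ and lengthscale $1/n$. Then $k_n\to0$ uniformly. Sudakov's inequality, applied to $\lfloor\sqrt n\rfloor$ collinear points spaced $1/n$ apart, gives $\omega_{k_n}(n^{-1/2})\ge c_\nu a$ for large $n$. Choose $a$ with $c_\nu a>2\epsilon$.

Lemma 5 gives part 1. For part 2, apply it to $k+k_n$, noting that $\omega_{k+k_n}\ge\omega_{k_n}$ by Jensen's inequality. ∎

*Proof of Theorem 3.* *Necessity.* If 1 fails, some sequence in $\mathcal K$ with no tight subsequence converges uniformly to a non-constant Hölder kernel $k$. A subsequence satisfies the hypotheses of Lemma 5 for some $c>0$. Draws from $k$ are almost surely non-constant and Hölder, so a procedure as in 2 stops almost surely under $k$. For $\epsilon<c/2$, its failure probability under $k_n$ then tends to one.

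*Sufficiency.* For $j\ge1$, put $p_j=\beta w_j/(3D)$ and choose $L_j$ with $(2/3)^{L_j}\le p_j$. Let the seed contain independent variables $U_{jl}$, $l\le L_j$, uniform on $[0,2^{-j}]$. Add the *probes* $U_{jl}\mathbf e_i$ to the list of sets in G2, as singletons. At the prescribed times, query $x_1$, every dyadic vertex and every probe infinitely often. Then A2 and A3 hold. Define
$$V_{ij}(k)=\max_{0\le r\le2^{-j}}d_k(0,r\mathbf e_i),\qquad H^\theta=\Big\{g:\ \max_l|g(U_{jl}\mathbf e_i)-g(0)|\ge p_jV_{ij}(k)\ \text{ for all } i,j\Big\}.$$

We first check that $H^\theta$ is admissible. Let $r^*$ attain $V_{ij}$, and let $E$ be the set of $r\in[0,2^{-j}]$ with $d_k(0,r\mathbf e_i)\ge V_{ij}/2$. By stationarity and the triangle inequality, every $r$ in this interval has $r\in E$ or $|r^*-r|\in E$. So $E$ fills at least a third of the interval, and all the $U_{jl}$ miss it with probability at most $p_j$.

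If some $U_{jl}$ lies in $E$, the corresponding increment is smaller than $p_jV_{ij}$ in absolute value with probability at most $2p_j$. Summing over $i$ and $j$ gives $\mathbb P_\theta(f\notin H^\theta)\le\beta$. The procedure is therefore valid by Theorem 2.

Let $f$ be non-constant and Hölder with exponent $a$. Suppose $\tau=\infty$ and take $(\theta_n)$ from Lemma 4. For $n\ge t$, C4 implies that $G_t^{\theta_n}$ is nonempty. Combine G3 with G2 at the origin and the probes, then let $n\to\infty$ followed by $t\to\infty$. This gives
$$\limsup_nV_{ij}(k_n)\le p_j^{-1}\max_l|f(U_{jl}\mathbf e_i)-f(0)|=O(2^{-aj/2}).$$

When $\|x-x'\|_\infty\le2^{-j}$, we have $d_{k_n}(x,x')\le\sum_iV_{ij}(k_n)$. Also $|k_n(x,z)-k_n(x',z)|\le k_n(z,z)^{1/2}d_{k_n}(x,x')$. Together with Lemma 4(b), these bounds show that the functions $k_n$ are bounded and equicontinuous, and that a subsequence converges uniformly to a Hölder kernel. The limit is non-constant by Lemma 4(c). Hölder-stability now contradicts Lemma 4(a). ∎

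### A.3 Stopping time

For a Matérn-$\nu$ prior, put $\alpha=\min(\nu,2)$.

**Lemma 6.** *Almost surely, the number $N_j$ of level-$j$ cubes that meet $\{f>f^*-2^{-\alpha j}\}$ is $2^{o(j)}$.*

*Proof.* A count of this kind appears for Brownian motion in [13]. The rescaled bumps below are familiar from lower bounds [14], and quadratic growth for $\nu>2$ is discussed in [15].

Suppose $\nu\le2$ and let $\rho=2^{-j}$. Fix a smooth $\phi\ge0$ that equals one on $[0,1]^D$ and is supported in $[-1,2]^D$. For a level-$j$ cube $Q$, put $\phi_Q=\rho^\nu\phi((\cdot-z_Q)/\rho)$. By Sobolev scaling, $\|\phi_Q\|_k$ is bounded uniformly in $j$ and $Q$.

Let $E_Q$ be the set of functions whose maximizers all lie in the concentric cube $3Q$. If $Q$ meets $\{f>f^*-\rho^\nu\}$, then $f+\phi_Q\in E_Q$. Each point lies in at most $4^D$ of the cubes $3Q$, so $\sum_Q\mathbb P(f\in E_Q)\le4^D$. By (3) and Jensen's inequality,
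$$\mathbb EN_j\le C_\zeta\sum_Q\mathbb P(f\in E_Q)^{1-\zeta}\le C_\zeta'\,2^{jD\zeta}.$$
Since $\zeta\in(0,1)$ is arbitrary, Markov's inequality and Borel–Cantelli give the claim.

Suppose $\nu>2$. Let $E$ be the Borel set of continuous $g$ with $g(x)\le g^*-c\|x-z\|^2$ on $\mathcal X$ for some $z$ and $c>0$. For any continuous $g$, the function $\Phi(\xi)=\max_x\{g(x)+\xi^\top x\}$ is convex and Lipschitz. If it has a second-order expansion at zero, then for some $z$ and $C$,
$$\Phi(\xi)\le g^*+\xi^\top z+C\|\xi\|^2\qquad\text{for all }\xi.$$
Taking $\xi=(x-z)/(2C)$ shows that $g\in E$.

By Alexandrov's theorem, it follows that $g+\xi^\top(\cdot)\in E$ for almost every $\xi$. By Fubini's theorem, some fixed $\xi$ has $f+\xi^\top(\cdot)\in E$ almost surely. Linear functions on $\mathcal X$ belong to the RKHS, so $f\in E$ almost surely. In that case $N_j$ is bounded. ∎

*Proof of Theorem 4.* The elimination scheme below is standard when smoothness is known; see, for example, [16]. The new step is to obtain its error bound from the data.

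*Step 1: second differences.* For an axis $i$ and $l\ge1$, put
$$\Delta_{il}g(x)=g(x)-2g(x+2^{-l}\mathbf e_i)+g(x+2^{1-l}\mathbf e_i).$$
Let $d_{il}$ be the standard deviation of $\Delta_{il}f(x)$ under $k\in\mathcal K_{\rm lc}$. With $r=4^{-l}\|A\mathbf e_i\|^2$,
$$d_{il}^2=\sigma^2\,\mathbb E\big(6-8e^{-rT}+2e^{-4rT}\big)=6\sigma^2\,\mathbb P(\log S-\log T\le\log r),$$
where $S$ is independent of $T$ and has density $\frac43(e^{-u}-e^{-4u})$ on $u>0$.

The density of $\log S$ is proportional to $e^{u-e^u}(1-e^{-3e^u})$, a product of log-concave functions. By Prékopa's theorem, $l\mapsto\log d_{il}$ is concave. Hence
$$d_{in}\le d_{il}\,(d_{il}/d_{i1})^{(n-l)/(l-1)}\qquad(n\ge l\ge2).\tag{6}$$
Moreover, $d_{il}^2\asymp\mathbb E\min(1,r^2T^2)$. A Matérn kernel has $\mathbb P(T>u)\asymp u^{-\nu}$ as $u\to\infty$, which gives
$$d_{il}=2^{-(\alpha+o(1))l}.\tag{7}$$

Keep $p_l=\beta w_l/(3D)$ and put $a_l^2=2\log(2(2^l+1)^D/p_l)$. Let $H^\theta$ require, for all $i$ and $l$, that
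$$|\Delta_{il}g(0)|\ge p_ld_{il}\qquad\text{and}\qquad|\Delta_{il}g(x)|\le a_ld_{il}$$
at every level-$l$ vertex $x$ where the difference is defined. A union bound gives $\mathbb P_\theta(f\notin H^\theta)\le\beta$.

For $g\in H^\theta$ and a cube $Q$ of level $j$, we claim that
$$\max_Qg\le\max_{\text{vertices of }Q}g+\frac12\sum_i\sum_{n>j}a_nd_{in}.\tag{8}$$
Take $n>j$ and a level-$n$ vertex in $Q$ whose $i$-th coordinate is an odd multiple of $2^{-n}$. Its two neighbors along axis $i$ lie in $Q$ and have one fewer odd coordinate. Its value exceeds their average by at most $a_nd_{in}/2$. Induction over coordinates and levels, followed by continuity, proves (8).

*Step 2: the policy.* Every second query follows a fixed dense sequence, which at most doubles the cost. The other queries proceed in stages $j=1,2,\dots$.

To *estimate* a vertex $\{z\}=Q_i$ to accuracy $\xi$, evaluate it until its count $n$ satisfies $\gamma b_{i,n}\le\xi$, and take the sample mean $\hat f(z)$. For a vertex of level at most $j+1$, this needs $O(1+\xi^{-2}(j+|\log\xi|))$ evaluations.

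At stage $j$, let $l=1+\lceil\sqrt j\rceil$, so that $2\le l\le j+1$. For each axis, estimate the vertices appearing in $\Delta_{i1}f(0)$ and $\Delta_{il}f(0)$ to accuracy $4^{-l-1}$. Set
$$\underline d_i=\frac{|\Delta_{i1}\hat f(0)|-4^{-l}}{a_1},\qquad \overline d_i=\frac{|\Delta_{il}\hat f(0)|+4^{-l}}{p_l}.$$
If $\underline d_i\le\overline d_i$ for some $i$, put $B_j=\infty$. Otherwise put
$$B_j=\frac12\sum_i\sum_{n>j}a_n\overline d_i\,\big(\overline d_i/\underline d_i\big)^{(n-l)/(l-1)}.$$

Split the cubes retained so far (initially $\mathcal X$) into cubes of level $j$. If $B_j=\infty$, retain them all. Otherwise, estimate their vertices to accuracy $B_j$ and let $s_j$ be a vertex with the largest estimate. Retain the cubes having a vertex $z$ with $\hat f(z)\ge\hat f(s_j)-3B_j$.

*Step 3: the certificate.* Take any $\theta\in\Theta$ and any $g$ that satisfies G2 and G3 at the end of a stage with $B_j<\infty$. These constraints give $d_{i1}\ge\underline d_i$ and $d_{il}\le\overline d_i$. By (6), the error term in (8) is at most $B_j$. The same holds at earlier stages.

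A cube containing a maximizer of $g$ has a vertex $z$ with $g(z)\ge g^*-B_j$. If that cube is examined at stage $j$, then
$$\hat f(z)\ge g^*-2B_j\ge\hat f(s_j)-3B_j,$$
so it is retained. By induction, such a cube is examined at every stage. Hence $\hat f(s_j)\ge g^*-2B_j$. It follows that $g(s_j)\ge g^*-3B_j$, and that each retained cube contains a point where $g\ge g^*-6B_j$.

This applies to every $g\in G_t^\theta$ for every $\theta\in\Theta_t$. By C4, rule (2) has therefore stopped by the end of the first stage with $3B_j\le\epsilon$.

*Step 4: the cost.* Let $\theta$ be the true Matérn model. With probability at least $1-2\beta\ge1-\delta$, the objective satisfies G2 and G3 at all times. This event does not depend on $\epsilon$.

On it, $\underline d_i$ tends to a positive limit and $\overline d_i\le(a_ld_{il}+2\cdot4^{-l})/p_l$. By (7) and $\alpha\le2$, we get $\overline d_i\le2^{-(\alpha-o(1))l}$, and hence $B_j\le2^{-(\alpha-o(1))j}$. Step 3 also gives $B_j\ge a_{j+1}d_{1,j+1}/2$. Thus
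$$B_j=2^{-(\alpha+o(1))j}.$$

Every cube retained at stage $j$ therefore meets $\{f>f^*-2^{-\alpha j'}\}$, for some integer $j'\le j$ with $j'=(1-o(1))j$. By Lemma 6, this set is covered by $2^{o(j)}$ cubes of level $j'$, each of which meets $2^{o(j)}$ cubes of level $j$. So $2^{o(j)}$ cubes are retained.

Stage $j$ thus spends $2^{O(\sqrt j)}$ evaluations on second differences and at most $2^{(2\alpha+o(1))j}$ on vertices. The first stage with $3B_j\le\epsilon$ has $j=(1+o(1))\alpha^{-1}\log_2(1/\epsilon)$. Summing over stages gives $\tau_\epsilon\le\epsilon^{-2-o(1)}$. ∎
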